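\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,xspace,hyperref}

\newcommand{\name}{\texttt{FedAda$^2$}\xspace}
\newcommand{\nameplus}{\texttt{FedAda$^2$++}\xspace}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ada}{\mathrm{Ada}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Regret Cost of Not Transmitting Preconditioners\\ in Adaptive Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jointly adaptive federated methods such as \name save communication by restarting the client preconditioner in every round instead of sending it from the server. We determine how much of AdaGrad's regret guarantee can survive this choice. Consider $T$ rounds of $K$ local steps on convex losses in dimension $d$, with gradient entries and comparator entries in $[-1,1]$. The server broadcasts its model and $B$ further bits. Clients are stateless, and their iterates depend on the broadcast model coordinatewise and non-expansively. Among deterministic protocols of this kind, the best worst-case ratio between regret and the diagonal AdaGrad bound with smoothing term $\varepsilon\le1$ is
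\[
\Theta\Big(\min\Big\{\sqrt K,\ \sqrt T,\ T^{1/4}/\sqrt{\varepsilon},\ \sqrt{1+d/B}\Big\}\Big).
\]
This holds for $B=0$ and for all $B$ above a doubly logarithmic threshold. The lower bound holds for every $B$, with unlimited memory, computation and uplink. In particular, if $\varepsilon\le T^{-1/2}$ and only the model is sent, joint adaptivity improves on the better of server-only and client-only adaptivity by at most a constant factor in the worst case. About two extra bits per coordinate restore AdaGrad's bound up to a constant. We also prove a lower bound for randomized protocols with bounded models and bounded, gradient-determined displacements, under i.i.d.\ clients with shuffled data. All results concern the loss at the local iterates, not the error of a final model.
\end{abstract}

\section{Introduction}

In cross-device federated learning, a server sends a model to a few clients, which take several local steps and report back~\cite{fedavg}. A client usually keeps nothing between rounds. Adaptive optimizers, in contrast, draw their strength from history: AdaGrad~\cite{duchi,mcmahanstreeter} takes small steps on coordinates that have already received large gradients, and large steps on the others. Only the server holds this history, and sending it to the clients doubles the downlink.

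Lee, Sharma, Zaheer and Li~\cite{lee} propose not to send it. In their algorithms \name and \nameplus, both sides are adaptive, but each client restarts its preconditioner from a constant, as in Wang et al.~\cite{wang}. Their experiments show no loss from the restart, and their central thesis is that the advantage of joint adaptivity does not depend on transmission. Their theory is a stationarity bound of order $T^{-1/2}$, which we do not use. Non-adaptive methods also have rates of that order, so such a bound cannot tell us how much adaptivity is retained.

We ask how far the thesis can be pushed by any choice of server and client optimizers. As the yardstick we take the guarantee for which AdaGrad was designed, its data-dependent regret bound. The \emph{price} of a protocol is the worst-case ratio of its regret to that bound. Our protocols have stateless clients whose iterates depend on the broadcast model coordinatewise and non-expansively (Assumption~2). This covers the client optimizers of~\cite{lee}, and it prevents the server from hiding a preconditioner in the digits of the model. We obtain three results.

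\begin{itemize}[leftmargin=*]
\item \textbf{No transmission.} In every dimension, the optimal price of a deterministic protocol that broadcasts only the model is $\Theta(\min\{\sqrt K,\sqrt T,T^{1/4}/\sqrt\varepsilon\})$. The three terms are attained by server-only, client-only and restarted joint adaptivity (Sections~\ref{sec:method} and~\ref{sec:analysis}).
\item \textbf{Partial transmission.} With $B$ extra bits per round, the minimum gains one more term, $\sqrt{1+d/B}$. Quantized block accumulators attain it once $B$ exceeds a doubly logarithmic threshold, and no other encoding does better by more than a constant factor (Section~\ref{sec:analysis}).
\item \textbf{Random clients.} The obstruction persists for randomized protocols and one i.i.d.\ client per round, provided models are bounded and local displacements are bounded and do not depend on the model. This bound has the same order when $B=0$ and $d\ge\min\{K,T\}$, and also when $\varepsilon\le T^{-1/2}$ and $1\le B\le 2^{-15}d$ (Section~\ref{sec:iid}).
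\end{itemize}

These are worst-case statements, so they do not contradict the experiments of~\cite{lee}.

\section{Related Work}

\paragraph{Adaptive Federated Optimization.}
FedAdaGrad and FedAdam~\cite{reddi} adapt on the server only. Local AdaAlter~\cite{xie}, Mime~\cite{mime} and recent methods that align client preconditioners~\cite{drift,fedmix} communicate optimizer state. AdaFed~\cite{adafed} broadcasts one adaptive scalar. The closest negative result is due to Wang et al.~\cite{wang}, who show that client-specific preconditioners bias the fixed point under heterogeneity; see also~\cite{fedmix}. That bias comes from averaging preconditioned updates, and Wang et al.\ correct it by rescaling the uplink. Our obstruction remains when the server sees every local gradient, so no change to the uplink removes it. We know of no earlier lower bound on how much optimizer state must be sent to clients.

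\paragraph{Federated Online Learning.}
We measure regret at the local iterates, as Patel et al.~\cite{patel} do. They prove tight non-adaptive bounds for machines that keep their state, and show that independent gradient descent is then minimax optimal under gradient feedback. Other work limits the bits used to communicate gradients~\cite{hoeven,yang}, or limits the learner's entire memory~\cite{peng}. In our setting the gradients and the model travel without loss, and memory is free. The only bottleneck is the extra information available to a client at the start of a round.

\paragraph{Borrowed Techniques.}
Following a run of small gradients with a large one is the device of Cutkosky and Boahen~\cite{cutkosky} for learners that do not know the gradient scale. The tension between following trends and surviving reversals also appears in Even-Dar et al.~\cite{evendar}. Our lower bound has to work when the scale is known, when a fully informed server resets the iterate, and when that server sends advice. Our upper bounds combine standard analyses of projected gradient descent~\cite{zinkevich}, dual averaging~\cite{nesterov} and AdaGrad. The block accumulators are those of SM3~\cite{sm3} on a partition. Section~\ref{sec:iid} uses Assouad's method, as Duchi, Jordan and McMahan~\cite{djm} do for sparse data.

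\section{Joint Adaptivity with a Limited Downlink}\label{sec:method}

In round $t\in[T]$, the server broadcasts a model $x_t\in\mathbb R^d$ and a message $m_t\in\{0,1\}^B$ to $N$ new clients. At step $k\in[K]$, client $i$ chooses a point $x^t_{i,k}$, starting with $x^t_{i,1}=x_t$. It then incurs a convex loss and observes a subgradient $g^t_{i,k}$ at that point. Fix $\varepsilon\in(0,1]$, and define
\begin{equation}\label{eq:def}
\Reg=\max_{u\in[-1,1]^d}\frac1N\sum_{t,i,k}\langle g^t_{i,k},x^t_{i,k}-u\rangle,\qquad
\Ada=\sum_{j=1}^d\big(\varepsilon+\sqrt{V_T(j)}\big),
\end{equation}
where $V_t(j)=\frac1N\sum_{r\le t}\sum_{i,k}g^r_{i,k}(j)^2$. By convexity, $\Reg$ bounds the regret in loss values, with equality for linear losses. Centralized projected AdaGrad satisfies $\Reg\le2\sqrt2\,\Ada$ when $N=1$~\cite{duchi}. The \emph{price} of a protocol is the supremum of $\Reg/\Ada$ over all gradient sequences with entries in $[-1,1]$. For a general gradient bound $G$, replace $\varepsilon$ by $\varepsilon/G$ in the results.

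All our upper bounds are instances of Algorithm~\ref{alg}. Operations are coordinatewise, $\Pi_r$ clips to $[-r,r]$, and $v_k=\sum_{l\le k}g_l^2$ is the client's accumulator within the current round. A client updates its displacement by projected gradient descent or by dual averaging:
\begin{align}
w_{k+1}&=\Pi_2(w_k-g_k/\kappa_k),\tag{PG}\label{pg}\\
w_{k+1}&=\Pi_2\big(-(g_1+\dots+g_k)/\kappa_{k+1}\big).\tag{DA}\label{da}
\end{align}

\begin{algorithm}[h]
\caption{Template with client preconditioners $\kappa_k$ and server preconditioners $h_t$}\label{alg}
\begin{algorithmic}[1]
\STATE $x_1\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE Broadcast $x_t$ and $m_t$
\FOR{each client, in parallel}
\STATE $w_1\leftarrow0$
\STATE For $k=1,\dots,K$: play $x_t+w_k$, observe $g_k$, and compute $w_{k+1}$
\STATE Upload $\sum_kg_k$ and any second-moment statistics that the server needs
\ENDFOR
\STATE $\bar g_t\leftarrow\frac1N\sum_{i,k}g^t_{i,k}$, \quad $x_{t+1}\leftarrow\Pi_1(x_t-\bar g_t/h_t)$
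\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{One-Sided Adaptivity.}
The \emph{server-only} protocol keeps $w_k=0$ and uses $h_t=(\varepsilon^2+\sum_{r\le t}\bar g_r^2)^{1/2}$. The \emph{client-only} protocol uses \eqref{pg} with $\kappa_k=\sqrt{\varepsilon^2+v_k}$, and the constant $h_t=\varepsilon$.

\paragraph{Restarted Joint Adaptivity.}
Use \eqref{da} with
\[
\kappa_k=\beta\sqrt{1+v_{k-1}},\qquad h_t=\beta\sqrt{1+V_t},\qquad\beta=\sqrt\varepsilon\,T^{1/4}.
\]
As in \name, both sides adapt and the client accumulator restarts from a constant. Unlike in \name, the clients upload their gradient sums and $v_K$.

\paragraph{Transmitting Block Accumulators.}
For $q\le d$, split $[d]$ into $q$ blocks $J_1,\dots,J_q$ of size at most $n=\lceil d/q\rceil$. The server maintains
\[
\mu_t(b)=\frac1N\sum_{r\le t}\sum_{i,k}\max_{j\in J_b}g^r_{i,k}(j)^2,\qquad \bar a_t=\frac1q\sum_b\sqrt{\mu_{t-1}(b)}.
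\]
It sends $a_t(b)$, the smallest number $\varepsilon2^\ell$ with $\ell\in\mathbb Z_{\ge0}$ that is at least $\max\{\sqrt{\mu_{t-1}(b)},\bar a_t\}$. Because of the floor $\bar a_t$, the whole vector fits in $2q+B_0$ bits (Lemma~\ref{lem:code}), where
\[
B_0=\Big\lceil\log_2\Big(2+\log_2\big(\sqrt{KT}/\varepsilon\big)\Big)\Big\rceil .
\]
For example, $B_0=6$ when $K=T=10^4$ and $\varepsilon=10^{-8}$. On block $b$, the protocol uses \eqref{pg} with
\[
\kappa_k=\beta\Big(a_t(b)^2+\sum_{l\le k}\max_{j\in J_b}g_l(j)^2\Big)^{1/2},\qquad h_t=\beta a_t(b),\qquad\beta=\frac1{4\sqrt n}.
\]

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Protocol & Price at most & Extra downlink (bits) & Uplink (numbers)\\
\midrule
Server-only & $3\sqrt K$ & $0$ & $d$\\
Client-only & $9\sqrt T$ & $0$ & $d$\\
Restarted joint & $3T^{1/4}/\sqrt\varepsilon$ & $0$ & $2d$\\
Block transmission & $8\sqrt{\lceil d/q\rceil}$ & $2q+B_0$ & $d+q$\\
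\bottomrule
\end{tabular}
\caption{Upper bounds, proved in Appendix~\ref{app:upper}. The server needs only the averages of the uploads.}\label{tab}
\end{table}

\section{Regret Analyses}\label{sec:analysis}

We show that the best row of Table~\ref{tab} is optimal within a much larger class of protocols.

\paragraph{Assumption 1 (Bounded Gradients).} Every gradient entry lies in $[-1,1]$.

\paragraph{Assumption 2 (Stateless, Non-Expansive Clients).} The pair $(x_t,m_t)$ is an arbitrary deterministic function of all gradients from earlier rounds. The local iterates have the form
\[
x^t_{i,k}(j)=\psi_{t,i,k,j}\big(x_t(j);\,m_t,g^t_{i,1},\dots,g^t_{i,k-1}\big),
\]
where $\psi_{t,i,k,j}$ is deterministic, is $1$-Lipschitz in its first argument, and returns that argument when $k=1$.

\medskip
The dependence on the gradients and the message is unrestricted, and it may couple the coordinates. Iterates need not be bounded, and the protocol may be tuned to $T,K,d,N,B,\varepsilon$. The class contains every rule that adds a function of the local gradients to $x_t$. Examples are restarted AdaGrad, Adam, SM3 and full-matrix methods, with momentum, delayed preconditioner updates, clipping, preset learning-rate schedules, or preset mixtures of optimizers. Thus \name and \nameplus are protocols with $B=0$. Projection onto a box and decoupled weight decay are also allowed. Rules that rescale steps by norms of the weights are in general not covered. Some restriction on reading $x_t$ is necessary, since a real vector can otherwise carry any message.

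Let $P_B$ be the infimum of the price over protocols satisfying Assumption~2. With the convention $d/0=\infty$, set
\[
\Lambda_B=\min\Big\{K,\ T,\ \frac{\sqrt T}\varepsilon,\ 1+\frac dB\Big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that for all $T,K,d,N\ge1$, $B\ge0$ and $\varepsilon\in(0,1]$,
\[
P_B\ge c\sqrt{\Lambda_B}.
\]
This bound already holds for linear losses that are identical across the clients of each round. Conversely,
\[
P_B\le16\sqrt{\Lambda_B}
\]
whenever $\Lambda_B=\Lambda_0$ (in particular for $B=0$) or $B\ge2B_0+2$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. It gives $c=2^{-40}$; we have not tried to optimize this constant. Two consequences follow directly, under the same assumptions.

\begin{corollary}[Limit of restarting]\label{cor:restart}
If $\varepsilon\le T^{-1/2}$, every protocol with $B=0$ has price at least $c\min\{\sqrt K,\sqrt T\}$. The better of the server-only and client-only protocols attains this order with the communication of FedAvg.
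\end{corollary}

\begin{corollary}[Bits needed for AdaGrad's bound]
Price $8$ is attainable with $2d+B_0$ bits. If $\Lambda_0>(C/c)^2$, then price at most $C$ requires $B\ge(c/C)^2d$.
\end{corollary}

\paragraph{Discussion of the Lower Bound.}
Suppose that a client sees a long run of tiny gradients of one sign on some coordinate. If that coordinate has a small accumulator, AdaGrad's bound leaves little room for error, and the client must follow the run. If the accumulator is large, following is dangerous. One large gradient can reverse the run in every round, and the losses add up linearly while the bound grows only as a square root. The server knows which case applies, but it cannot act within the round. We arrange for $d/n$ coordinates to be of the second kind. We then show that $o(d/n)$ bits cannot tell the client which ones they are, and that the resulting mistakes cost a factor of order $\sqrt n$.

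\paragraph{Role of the Smoothing Term.}
A large $\varepsilon$ weakens the benchmark, and restarted joint adaptivity then improves on both one-sided bounds. For $\varepsilon=1$ and $K=T$, its price is $O(T^{1/4})$, against their $O(\sqrt T)$. This gives the design of~\cite{lee} a regime in which it is optimal. Even there, $P_0=\Theta(\min\{\sqrt K,T^{1/4}\})$ grows polynomially, so the lower bound is not caused by a small smoothing term.

\section{Independently Sampled Clients}\label{sec:iid}

The gradients in Theorem~\ref{thm:main} are tailored to a deterministic protocol. We now let the protocol randomize and let the data come from a fixed population.

\paragraph{Setup.}
Each round has one client, drawn independently from a population. The client holds $K$ linear losses satisfying Assumption~1 and visits them once, in uniformly random order. Let $f$ be the expected loss of a single example. The excess loss is
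\[
\mathcal E=\E\sum_{t,k}\langle g^t_k,x^t_k\rangle-TK\min_{u\in[-1,1]^d}f(u)\ \le\ \E\,\Reg .
\]
Each summand is the loss of a locally fine-tuned model on an example that the client has not yet used.

For $R\ge1$, call a protocol \emph{$R$-bounded} if $x_t\in[-1,1]^d$ and
\[
x^t_k=x_t+w_{t,k}(m_t,g^t_1,\dots,g^t_{k-1}),\qquad\|w_{t,k}\|_\infty\le R.
\]
The server again sees all past gradients. All rules are measurable and may use shared randomness that is independent of the data. The protocols of Table~\ref{tab} are $2$-bounded.

\begin{theorem}\label{thm:iid}
Let $n$ be an integer with $2\le n\le\min\{\Lambda_0,d\}$, and put $s=\lfloor d/n\rfloor$ and $\lambda=\max\{1,n\varepsilon^2\}$. There is a finite family of populations, each with $\E\,\Ada\le4s\sqrt{\lambda n}$, that has the following property. Every randomized $R$-bounded protocol with $B\le s/(2^{12}\lambda R^2)$ satisfies, on some population in the family,
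\[
\mathcal E\ \ge\ \frac{sn\sqrt\lambda}{32}\ \ge\ \frac{\sqrt n}{128}\,\E\,\Ada .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. By comparison, block transmission with $q=d$ has $\mathcal E\le8\,\E\,\Ada$ on every population.

\paragraph{Summary.}
Take $R=2$ and $\Lambda_0\ge2$. If $B=0$ and $d\ge\Lambda_0$, we may choose $n=\lfloor\Lambda_0\rfloor$. If $\varepsilon\le T^{-1/2}$ and $1\le B\le2^{-15}d$, then $\lambda=1$ and we may choose $n=\lfloor\min\{K,T,2^{-14}d/B\}\rfloor$. In both cases the ratio is $\Omega(\sqrt{\Lambda_B})$, as in Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}

For stateless, non-expansive clients, withholding the preconditioner costs a polynomial factor in worst-case regret relative to AdaGrad's bound. We have determined this factor up to constants, together with the rate at which extra downlink bits reduce it. Three questions remain open here. First, our bounds need not match when $1\le B\le2B_0+1$ and $1+d/B<\Lambda_0$. Second, the restarted joint protocol uploads $2d$ numbers, and we have not studied how far that upload can be compressed. Third, a regret lower bound does not bound the error of a final model, because a method may discard bad local iterates. The value of transmission for that objective is a separate question.

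\begin{thebibliography}{99}\small
\bibitem{fedavg} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{duchi} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
\bibitem{mcmahanstreeter} H.~B. McMahan, M.~Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
\bibitem{lee} S.~H. Lee, S.~Sharma, M.~Zaheer, T.~Li. Efficient adaptive federated optimization. NeurIPS, 2025. arXiv:2410.18117.
\bibitem{wang} J.~Wang, Z.~Xu, Z.~Garrett, Z.~Charles, L.~Liu, G.~Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.
\bibitem{reddi} S.~Reddi et al. Adaptive federated optimization. ICLR, 2021.
\bibitem{xie} C.~Xie, O.~Koyejo, I.~Gupta, H.~Lin. Local AdaAlter: Communication-efficient stochastic gradient descent with adaptive learning rates. arXiv:1911.09030, 2019.
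\bibitem{mime} S.~P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.
\bibitem{drift} J.~Liu, F.~Shang, H.~Liu, J.~Liu, W.~An, Y.~Liu. Taming preconditioner drift: Unlocking the potential of preconditioned optimizers for federated learning on non-IID data. arXiv:2602.19271, 2026.
\bibitem{fedmix} J.~Liu. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515, 2026.
\bibitem{adafed} Z.~Wang, A.~Dadras, A.~Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.
\bibitem{patel} K.~K. Patel, L.~Wang, A.~Saha, N.~Srebro. Federated online and bandit convex optimization. ICML, 2023.
\bibitem{hoeven} D.~van der Hoeven, H.~Hadiji, T.~van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.
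\bibitem{yang} S.~Yang, D.-Y. Li, L.~Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
\bibitem{peng} B.~Peng, A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
\bibitem{cutkosky} A.~Cutkosky, K.~Boahen. Online learning without prior information. COLT, 2017.
\bibitem{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour, J.~Wortman. Regret to the best vs.\ regret to the average. Machine Learning, 2008.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. Mathematical Programming, 2009.
\bibitem{sm3} R.~Anil, V.~Gupta, T.~Koren, Y.~Singer. Memory-efficient adaptive optimization. NeurIPS, 2019.
\bibitem{djm} J.~Duchi, M.~I. Jordan, H.~B. McMahan. Estimation, optimization, and parallelism when data is sparse. NeurIPS, 2013.
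\end{thebibliography}

\appendix

\section{Detailed Proofs of the Upper Bounds}\label{app:upper}

We first state three lemmas. The first two concern a single coordinate. We also use the standard inequality, for $c_0,\dots,c_K\ge0$ and with $0/0=0$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\frac{c_k}{2\sqrt{c_0+\dots+c_k}}\le\sqrt{c_0+\dots+c_K}-\sqrt{c_0}.
\end{equation}

\begin{lemma}[Server]\label{lem:server}
Let $0<h_1\le\dots\le h_T$. Suppose that for every round $t$ and every $y\in[-2,2]$,
\[
\frac1N\sum_{i,k}g^t_{i,k}(w^t_{i,k}-y)\le\frac{h_t}2y^2+r_t.
\]
Then the regret of Algorithm~\ref{alg} in this coordinate is at most $2h_T+\sum_tr_t$.
\end{lemma}
\begin{proof}
Fix $u\in[-1,1]$, and put $y_t=x_{t+1}-x_t\in[-2,2]$ and $e_t=(x_t-u)^2\le4$. The regret in round $t$ equals
\[
\bar g_t(x_{t+1}-u)+\frac1N\sum_{i,k}g^t_{i,k}(w^t_{i,k}-y_t).
\]
Optimality of the projection gives
\[
\bar g_t(x_{t+1}-u)\le h_ty_t(u-x_{t+1})=\frac{h_t}2(e_t-e_{t+1}-y_t^2).
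\]
Apply the hypothesis with $y=y_t$. The $y_t^2$ terms cancel, and summation by parts gives $\sum_t\frac{h_t}2(e_t-e_{t+1})\le2h_T$.
\end{proof}

\begin{lemma}[Client; standard]\label{lem:client}
Let the $\kappa_k$ be positive and non-decreasing, let $w_1=0$, and let $y\in[-2,2]$. Then
\[
\sum_{k=1}^Kg_k(w_k-y)\le\sum_{k=1}^K\frac{g_k^2}{2\kappa_k}+
\begin{cases}\frac{\kappa_0}2y^2+8(\kappa_K-\kappa_0)&\text{under \eqref{pg}},\\[2pt] \frac{\kappa_K}2y^2&\text{under \eqref{da}}.\end{cases}
\]
\end{lemma}
\begin{proof}
For \eqref{pg}, let $e_k=(w_k-y)^2\le16$. Projection is non-expansive, so $g_k(w_k-y)\le\frac{\kappa_k}2(e_k-e_{k+1})+\frac{g_k^2}{2\kappa_k}$. Sum by parts and use $e_1=y^2$.

For \eqref{da}, let $S_k=g_1+\dots+g_k$ and $Q_\kappa(S)=\max_{|w|\le2}(-Sw-\kappa w^2/2)$. This function is non-increasing in $\kappa$, and its derivative $-\Pi_2(-S/\kappa)$ is $1/\kappa$-Lipschitz in $S$. Hence
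\[
Q_{\kappa_k}(S_k)\le Q_{\kappa_k}(S_{k-1})-g_kw_k+\frac{g_k^2}{2\kappa_k}.
\]
Telescope, using $Q_{\kappa_1}(0)=0$ and $Q_{\kappa_K}(S_K)\ge-S_Ky-\kappa_Ky^2/2$.
\end{proof}

\begin{lemma}[Encoding]\label{lem:code}
The vector $(a_t(b))_{b\le q}$ can be encoded in $2q+B_0$ bits.
\end{lemma}
\begin{proof}
Let $\ell_0\ge0$ be the smallest integer with $\varepsilon2^{\ell_0}\ge\bar a_t$. Since $\bar a_t\le\sqrt{KT}$, it fits in $B_0$ bits. Write $a_t(b)=\varepsilon2^{\ell_0+e_b}$ with $e_b\ge0$. If $e_b\ge1$, minimality of $a_t(b)$ gives
\[
\sqrt{\mu_{t-1}(b)}>\varepsilon2^{\ell_0+e_b-1}\ge e_b\bar a_t.
\]
Summing over $b$ shows that $\sum_be_b\le q$; if $\bar a_t=0$, all $e_b$ vanish. Write the $e_b$ in unary with $q$ separators, and pad to length $2q$.
\end{proof}

\begin{proposition}
The price bounds in Table~\ref{tab} hold.
\end{proposition}
\begin{proof}
Each protocol satisfies Assumption~2, since $w_k$ depends only on the message and on earlier local gradients. In each, $h_t$ is positive and non-decreasing. Fix a coordinate and drop it from the notation. By concavity and Cauchy--Schwarz,
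\begin{equation}\label{eq:cs}
\sum_t\frac1N\sum_i\sqrt{v^t_{i,K}}\le\sum_t\sqrt{V_t-V_{t-1}}\le\sqrt{TV_T}.
\end{equation}

\emph{Server-only.} Young's inequality allows $r_t=\bar g_t^2/(2h_t)$ in Lemma~\ref{lem:server}. By \eqref{eq:sum} and $\bar g_t^2\le K(V_t-V_{t-1})$, the regret is at most $3h_T\le3(\varepsilon+\sqrt{KV_T})$.

\emph{Client-only.} Here $\kappa_0=h_t=\varepsilon$. Lemma~\ref{lem:client} and \eqref{eq:sum} allow $r_t=\frac9N\sum_i\sqrt{v^t_{i,K}}$. By \eqref{eq:cs}, the regret is at most $2\varepsilon+9\sqrt{TV_T}$.

\emph{Restarted joint.} Assumption~1 gives $\kappa_k\ge\beta\sqrt{v_k}$. By concavity, the average of $\kappa_K$ over clients is at most $h_t$. Thus we may take $r_t=\frac1{\beta N}\sum_i\sqrt{v^t_{i,K}}$, and the regret is at most
\[
2\beta(1+\sqrt{V_T})+\frac{\sqrt{TV_T}}\beta\le\Big(\frac{2\beta}\varepsilon+\frac{\sqrt T}\beta\Big)(\varepsilon+\sqrt{V_T})=\frac{3T^{1/4}}{\sqrt\varepsilon}(\varepsilon+\sqrt{V_T}).
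\]

\emph{Block transmission.} Let the coordinate lie in block $b$. We have $\kappa_0=h_t$ and $a_t(b)^2\ge\mu_{t-1}(b)\ge V_{t-1}$, so $\kappa_k\ge\beta\sqrt{V_{t-1}+v_k}$. The function $\sqrt{a+v}-\sqrt a$ is non-increasing in $a$ and concave in $v$. Hence Lemma~\ref{lem:client} and \eqref{eq:sum} allow
\[
r_t=8\beta\big(\sqrt{\mu_t(b)}-\sqrt{\mu_{t-1}(b)}\big)+\beta^{-1}\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).
\]
The regret in this coordinate is therefore at most $2\beta a_T(b)+8\beta\sqrt{\mu_T(b)}+\sqrt{V_T}/\beta$. Now use
\[
a_T(b)\le\varepsilon+2\sqrt{\mu_T(b)}+2\bar a_T,\qquad q\bar a_T\le\sum_b\sqrt{\mu_T(b)}\le\sum_j\sqrt{V_T(j)},
\]
and sum over the coordinates. This gives
\[
\Reg\le2\beta d\varepsilon+(16\beta n+\beta^{-1})\sum_j\sqrt{V_T(j)}\le8\sqrt n\,\Ada.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The first three rows give $P_B\le9\sqrt{\Lambda_0}$. If $B\ge2B_0+2$, take $q=\min\{d,\lfloor(B-B_0)/2\rfloor\}\ge\min\{d,B/4\}$. Then $\lceil d/q\rceil\le1+4d/B$, so the last row gives $P_B\le16\sqrt{1+d/B}$.
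\end{proof}

\section{Detailed Proof of the Lower Bound}\label{app:lower}

\paragraph{Intuition.}
We divide the coordinates into \emph{heavy} ones, which may receive large gradients, and \emph{light} ones, which receive only tiny gradients. Each coordinate has a target value. If the server's model is far from the targets, a single gradient exploits this. Otherwise we probe the client with a run of tiny gradients. A client that moves is punished on the heavy coordinates, and a client that stays is punished on the light ones. Lemma~\ref{lem:sound} finds probes on which no $B$-bit message lets the client move on the light coordinates alone.

\paragraph{Conventions.}
Give all clients in a round the same gradients. The average of their rules again satisfies Assumption~2, so we may take $N=1$. We choose gradients while simulating the protocol. Since the protocol is deterministic, this defines a fixed sequence of linear losses. Unspecified gradient entries are zero, and to \emph{stop} means to make all later gradients zero. Fix an integer $n$ with $1\le n\le\Lambda_0$, and set
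\[
\eta=\sqrt{n/T}\le1,\qquad\delta=2^{-9},\qquad\theta=2^{-18}\eta .
\]

\subsection{A Potential Function}

Let $\cH$ and $\cL$ be disjoint sets of heavy and light coordinates, fixed for the whole run. No other coordinate receives a gradient. Let $S_j$ be the sum of the gradients given so far to coordinate $j$.

A heavy coordinate has a fixed target $z_j\in\{-\frac12,\frac12\}$. A light coordinate has target $z_j=\Pi_{1/2}(-\eta S_j)$, and it is \emph{saturated} if $\eta|S_j|>\frac14$. Within a round, targets and saturation refer to the start of that round. Put $z_j=0$ on the remaining coordinates, and write $\err(J)=\sum_{j\in J}|x_t(j)-z_j|$. Define
\[
\phi(S)=\max_{|z|\le1/2}\Big(-Sz-\frac{z^2}{2\eta}\Big),\qquad
\Phi=\sum_{\text{steps so far}}\langle g,x\rangle-\sum_{j\in\cH}z_jS_j+\sum_{j\in\cL}\phi(S_j).
\]
Initially $\Phi=0$.

\begin{lemma}\label{lem:pot}
\emph{(i)} If $M$ light coordinates are saturated at the end, then $\Reg\ge\Phi+M/(8\eta)$.

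\emph{(ii)} Consider a round with gradients $g_k$ and iterates $x^t_k$, and let $p=\sum_kg_k$. Let $U$ be the set of unsaturated light coordinates with $|p(j)|\le\frac14$. The round increases $\Phi$ by at least
\[
\sum_k\langle g_k,x^t_k-z\rangle+\frac\eta2\sum_{j\in U}p(j)^2.
\]
\end{lemma}
\begin{proof}
The function $\phi$ is convex, with derivative $-\Pi_{1/2}(-\eta S)$. It satisfies $\phi(S)\le|S|/2$, and it equals $\eta S^2/2$ when $\eta|S|\le\frac12$.

For (i), we have $\Reg=\sum\langle g,x\rangle+\sum_j|S_j|$. Use $|S_j|\ge-z_jS_j$ on $\cH$ and $|S_j|\ge\phi(S_j)+|S_j|/2$ on $\cL$. A saturated coordinate has $|S_j|/2>1/(8\eta)$.

For (ii), convexity gives $\phi(S_j+p(j))-\phi(S_j)\ge-z_jp(j)$. For $j\in U$, both arguments lie in the quadratic region, so the difference equals $-z_jp(j)+\eta p(j)^2/2$.
\end{proof}

To \emph{pin $J$ with strength $\gamma$} means to set $g_1(j)=\gamma\sign(x_t(j)-z_j)$ for $j\in J$, with no other gradient in the round. Since the first iterate is $x_t$, this increases $\Phi$ by at least $\gamma\err(J)$.

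\subsection{Probing a Client}

Fix a round $t$, a message $m$ and a set $A$ of $s$ coordinates. The \emph{probe} of $(t,m,A)$ is defined for $k=1,\dots,K$ as follows. Given $g_1,\dots,g_{k-1}$, abbreviate $\psi_{k,j}(y)=\psi_{t,k,j}(y;m,g_1,\dots,g_{k-1})$. Call $j\in A$ \emph{mobile} at step $k$, with \emph{witness} $y\in\{-\frac12,\frac12\}$, if
\[
|\psi_{k,j}(y)-y|>\theta .
\]
If at least $s/8$ coordinates are mobile, the probe is \emph{interrupted} at step $k$ and ends. Otherwise set $g_k(j)=-\delta/K$ on every non-mobile $j\in A$, and continue.

The probe depends only on $(t,m,A)$. It does not depend on $x_t$, on the targets, or on which coordinates are heavy. At an interruption, call a heavy coordinate $j\in A$ \emph{exposed} if it is mobile with witness $z_j$.

\begin{lemma}\label{lem:probe}
Let $A\subseteq\cH\cup\cL$ have size $s$, with $\err(A\cap\cL)\le\theta s$ and $\err(A\cap\cH)\le\theta s/256$. Suppose that one of the following holds for the probe of $(t,m_t,A)$:
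\begin{enumerate}[label=(\alph*)]
\item it is interrupted, and at least $s/64$ coordinates are exposed;
\item it is not interrupted, and $A$ contains at least $s/4$ unsaturated light coordinates.
\end{enumerate}
Then there are gradients for round $t$, supported on $A$ and satisfying Assumption~1, that increase $\Phi$ by at least $\delta\theta s$. Their squares sum to at most $2$ on each heavy coordinate and to at most $1/K$ on each light coordinate.
\end{lemma}
\begin{proof}
Play the gradients of the probe. Since $\psi_{k,j}$ is $1$-Lipschitz, the function $y\mapsto\psi_{k,j}(y)-y$ is non-increasing. If $j$ is not mobile, this function lies in $[-\theta,\theta]$ at $y=\pm\frac12$, and hence on all of $[-\frac12,\frac12]$. That interval contains $z_j$, so
\[
|x^t_k(j)-z_j|\le|\psi_{k,j}(x_t(j))-\psi_{k,j}(z_j)|+|\psi_{k,j}(z_j)-z_j|\le|x_t(j)-z_j|+\theta.
\]
The probe gradients therefore contribute at least $-\delta(\err(A)+\theta s)\ge-3\delta\theta s$ to the first sum in Lemma~\ref{lem:pot}(ii).

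In case (a), at the step $k$ of interruption set $g_k(j)=\sign(x^t_k(j)-z_j)$ on the exposed coordinates. Each of them has $|x^t_k(j)-z_j|\ge\theta-|x_t(j)-z_j|$. This step thus contributes at least $\theta s/64-\theta s/256=6\delta\theta s$.

In case (b), at least $s/4-s/8$ unsaturated light coordinates receive $-\delta/K$ at every step. Hence $\sum_{j\in U}|p(j)|\ge\delta s/8$. At most $s$ of these terms are non-zero, so Cauchy--Schwarz gives
\[
\frac\eta2\sum_{j\in U}p(j)^2\ge\frac{\eta\delta^2s}{128}=4\delta\theta s.
\]
In both cases the net increase is at least $\delta\theta s$. The probe adds at most $\delta^2/K$ to the sum of squares on any coordinate. The last step in case (a) adds at most $1$, on heavy coordinates only.
\end{proof}

\subsection{Protocols without a Message}

\begin{proposition}\label{prop:zero}
If $B=0$, the price is at least $2^{-31}\sqrt n$, in every dimension $d$.
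\end{proposition}
\begin{proof}
Take $A=[d]$. There is only one message, so each round has one probe, which is known in advance.

\emph{Case 1: at least $T/2$ probes are interrupted.} At each interruption, one of $\pm\frac12$ is a witness for at least $d/16$ coordinates. One value does this in at least $T/4$ rounds. Make all coordinates heavy, with that value as their target. In each of those rounds, pin $[d]$ with strength $1$ if $\err([d])>\theta d/256$, and otherwise apply Lemma~\ref{lem:probe}(a). Each such round gains at least $\delta\theta d$. Therefore
\[
\Reg\ge\delta\theta dT/4=2^{-29}d\sqrt{nT},\qquad\Ada\le d(1+\sqrt{2T})\le3d\sqrt T.
\]

\emph{Case 2: at least $T/2$ probes are not interrupted.} Make all coordinates light, and act only in those rounds. Stop if at least $d/2$ coordinates are saturated, or if $\lceil T/n\rceil$ probes have been played. Otherwise, pin $[d]$ with strength $1/n$ if $\err([d])>\theta d$, and apply Lemma~\ref{lem:probe}(b) if not. Each action gains at least $\delta\theta d/n$, and each probe gains at least $\delta\theta d$.

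If we stop because of saturation, Lemma~\ref{lem:pot}(i) gives $\Reg\ge d/(16\eta)$. In all other cases $\Phi\ge\delta\theta dT/(2n)$. Either way,
\[
\Reg\ge2^{-28}d\sqrt{T/n}.
\]
Since $n\le\min\{K,T\}$, we have $V_T(j)\le T/n^2+\lceil T/n\rceil/K\le3T/n^2$. Also $\varepsilon\le\sqrt T/n$. Hence $\Ada\le3d\sqrt T/n$, and the claim follows.
\end{proof}

\subsection{Protocols with a Message}

A single bit could tell the client which of the two cases above it is in. We therefore mix the cases across coordinates. Assume $B\ge1$, $n\ge2$ and $s:=\lfloor d/n\rfloor\ge2048B$. Form $s$ disjoint blocks of $n$ coordinates each.

A \emph{configuration} chooses one heavy coordinate in each block, together with its target $\pm\frac12$. The other coordinates of the blocks are light. A \emph{query} is a set $A$ containing one coordinate from each block. A query is \emph{sound} in round $t$ if, for \emph{every} message $m$, the probe of $(t,m,A)$ either is not interrupted or has at least $s/64$ exposed coordinates.

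\begin{lemma}\label{lem:sound}
There are a configuration and a set $\mathcal T$ of at least $T/2$ rounds with the following property. For every $t\in\mathcal T$ and every $F\subseteq\cL$ with $|F|\le sn/1024$, some query is sound in round $t$, avoids $F$, and contains at least $s/4$ light coordinates.
\end{lemma}
\begin{proof}
Draw a configuration uniformly at random. Then draw a query using independent fair bits $\chi_b$. If $\chi_b=1$, take the heavy coordinate of block $b$. If $\chi_b=0$, take a uniformly random light coordinate of that block. In both cases the chosen coordinate is uniform in its block, once we average over the configuration. Thus $A$, the bits $\chi_b$ and the $s$ heavy targets are mutually independent.

Fix $t$ and $m$, and condition on $A$. This determines the probe. Suppose that it is interrupted, and fix one witness for each mobile coordinate. With probability $\frac14$, independently across blocks, that coordinate is heavy and its target equals the witness. The number of such coordinates has mean $\nu\ge s/32$. By the Chernoff bound, it falls below $\nu/2$ with probability at most $e^{-\nu/8}\le e^{-s/256}$. A union bound over messages gives
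\[
\Pr[A\text{ is not sound in round }t]\le2^Be^{-s/256}.
\]
Fix a configuration for which the conditional probability of this event, averaged over $t$, obeys the same bound. By Markov's inequality, the conditional probability is at most $2^{B+1}e^{-s/256}$ in at least $T/2$ rounds. Let $\mathcal T$ be the set of these rounds.

Now fix $t\in\mathcal T$ and $F$, so that only the query is random. By Hoeffding's inequality, the query has fewer than $s/4$ light coordinates with probability at most $e^{-s/8}$. Let $\zeta_b$ be the fraction of the light coordinates of block $b$ that lie in $F$. Then $\sum_b\zeta_b=|F|/(n-1)\le s/512$. Since $1-\zeta/2\ge2^{-\zeta}$ on $[0,1]$,
\[
\Pr[A\cap F=\emptyset]=\prod_b(1-\zeta_b/2)\ge2^{-s/512}.
\]
Finally, $B+2\le s/512$ gives
\[
2^{B+1}e^{-s/256}+e^{-s/8}<2^{B+2-s/256}\le2^{-s/512}.
\]
So some query has all three properties.
\end{proof}

\begin{proposition}\label{prop:bits}
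If $B\ge1$, $n\ge2$ and $\lfloor d/n\rfloor\ge2048B$, the price is at least $2^{-33}\sqrt n$.
\end{proposition}
\begin{proof}
Use the configuration from Lemma~\ref{lem:sound}. In each round $t\in\mathcal T$, apply the first rule whose condition holds.
\begin{enumerate}
\item If at least $sn/2048$ light coordinates are saturated, stop.
\item If at least $sn/2048$ light coordinates have $|x_t(j)-z_j|>\theta$, pin $\cL$ with strength $1/n$.
\item If $\err(\cH)>\theta s/256$, pin $\cH$ with strength $1$.
\item Otherwise, let $F$ consist of the light coordinates that are saturated or have $|x_t(j)-z_j|>\theta$. Take a query $A$ from Lemma~\ref{lem:sound}, and apply Lemma~\ref{lem:probe}.
\end{enumerate}
In rule 4 we have $|F|\le sn/1024$. Since $A$ avoids $F$, its light coordinates are unsaturated and $\err(A\cap\cL)\le\theta s$. Since $A$ is sound and has at least $s/4$ light coordinates, case (a) or (b) of Lemma~\ref{lem:probe} applies, whatever $m_t$ is.

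Each of rules 2--4 increases $\Phi$ by at least $\theta s/2048$. By Lemma~\ref{lem:pot}(i),
\[
\Reg\ge\min\Big\{\frac{sn}{2^{14}\eta},\ \frac{\theta sT}{2^{12}}\Big\}=2^{-30}s\sqrt{nT}.
\]
It remains to bound $\Ada$. The heavy coordinates satisfy $\sum_{j\in\cH}\sqrt{V_T(j)}\le s\sqrt{2T}$. In each round, the squared gradients on $\cL$ sum to at most $\max\{s/n,s/K\}=s/n$. By Cauchy--Schwarz,
\[
\sum_{j\in\cL}\sqrt{V_T(j)}\le\sqrt{sn\cdot Ts/n}=s\sqrt T.
\]
Lastly, $d\varepsilon\le2sn\varepsilon\le2s\sqrt T$. Thus $\Ada\le5s\sqrt T$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For $B=0$, apply Proposition~\ref{prop:zero} with $n=\lfloor\Lambda_0\rfloor\ge\Lambda_0/2$.

For $B\ge1$ and $\Lambda_B\ge2^{13}$, take $n=\lfloor2^{-12}\Lambda_B\rfloor$. Then $n\ge\max\{2,2^{-13}\Lambda_B\}$. Also $\Lambda_B\le1+d/B\le2d/B$, so $\lfloor d/n\rfloor\ge2048B$. Proposition~\ref{prop:bits} gives price at least $2^{-40}\sqrt{\Lambda_B}$.

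If $\Lambda_B<2^{13}$, play a single gradient $g\in\{-1,1\}^d$ with $\langle g,x_1\rangle\ge0$. Then $\Reg\ge d$ and $\Ada\le2d$, so the price is at least $\frac12\ge2^{-40}\sqrt{\Lambda_B}$.
\end{proof}

\section{Detailed Proof for Independently Sampled Clients}\label{app:iid}

\paragraph{Construction.}
Form $s$ blocks of $n$ coordinates. A population is specified by one coordinate $H_b$ in each block and a sign $\tau_j$ for each of the $sn$ coordinates. Put
\[
p=\frac{\lambda n}T,\qquad\alpha=\frac1{2\sqrt\lambda}\le\frac12,\qquad\omega=\Big(1-\frac1K\Big)^K\in\Big[\frac14,\frac12\Big].
\]
We have $p\le1$, because $\lambda n=\max\{n,n^2\varepsilon^2\}\le T$. The bounds on $\omega$ use $K\ge n\ge2$.

With probability $1-p$, all of a client's losses are zero. Otherwise the client is \emph{active}. For each block $b$ independently, it draws i.i.d.\ Bernoulli$(1/K)$ variables $Y_{b,1},\dots,Y_{b,K}$ and sets $Z_{b,k}=1/K-Y_{b,k}$. It then draws a coordinate $A_b$ and a sign $\xi_b$:
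\begin{itemize}
\item If some $Y_{b,k}=1$, the block is \emph{loud}. Then $A_b=H_b$, and $\xi_b$ is uniform.
\item Otherwise the block is \emph{quiet}. Then $A_b$ is uniform in the block, and $\xi_b$ has mean $\alpha\tau_{A_b}$.
\end{itemize}
The gradients are $g_k=\sum_b\xi_bZ_{b,k}\mathbf e_{A_b}$, where $\mathbf e_j$ is the $j$th unit vector. Their joint law is invariant under permutations of $k$, so it describes a dataset visited in random order.

\begin{lemma}\label{lem:ada}
Every such population has $\E\,\Ada\le4s\sqrt{\lambda n}$.
\end{lemma}
\begin{proof}
Split each $V_T(j)$ into its loud and quiet parts. The loud part is supported on the $s$ coordinates $H_b$. On each of them it has expectation at most $Tp\sum_k\E Z_{b,k}^2\le\lambda n$. The quiet part has expectation $Tp\omega/(nK)\le\lambda/n$ on each of the $sn$ coordinates. By subadditivity and concavity of the square root,
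\[
\E\sum_j\sqrt{V_T(j)}\le s\sqrt{\lambda n}+sn\sqrt{\lambda/n}=2s\sqrt{\lambda n}.
\]
Finally, $d\varepsilon\le2sn\varepsilon\le2s\sqrt{\lambda n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Draw $(H,\tau)$ uniformly at random. It suffices to bound the average of $\mathcal E$ from below. We condition on the protocol's randomness, so we may treat the protocol as deterministic.

Given the population, $\E\sum_kg^t_k(j)=p\omega\alpha\tau_j/n=\lambda\omega\alpha\tau_j/T$. Hence $-\tau$ minimizes $f$ on the $sn$ coordinates in use. Given the population, $x_t$ is also independent of the current client. Therefore the average excess loss is
\begin{equation}\label{eq:split}
\frac{\lambda\omega\alpha}T\sum_{t,j}\E\big[1+\tau_jx_t(j)\big]+\sum_t\E\sum_k\langle g^t_k,w_{t,k}\rangle ,
\end{equation}
where $j$ ranges over those $sn$ coordinates.

\emph{The server term.} Fix $H$ and all signs except $\tau_j$. The sign $\tau_j$ affects a client only if the client is active, the block of $j$ is quiet, and $j$ is selected. So the Kullback--Leibler divergence between the laws of one client under $\tau_j=1$ and $\tau_j=-1$ is at most
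\[
\frac{p\omega}n\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4\lambda\omega\alpha^2}T=\frac\omega T.
\]
For the whole history before round $t$, the divergence is at most $\omega\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. As $|x_t(j)|\le1$, it follows that $\E[\tau_jx_t(j)]\ge-\frac12$. The first term of \eqref{eq:split} is thus at least
\[
\tfrac12sn\lambda\omega\alpha\ge sn\sqrt\lambda/16.
\]

\emph{The client term.} Fix $t$, and condition on the client being active. For each message $m$, let
\[
L_m=\sum_k\langle g_k,w_{t,k}(m,g_1,\dots,g_{k-1})\rangle .
\]
The client's contribution is at least $\min_mL_m$, which depends only on that client's data. After averaging over $(H,\tau)$, the pair $(A,\xi)$ is uniform and independent of $Z$. Indeed, in each block, both the loud rule and the quiet rule give a uniform coordinate and a uniform sign.

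Condition on $(A,\xi)$. Then $L_m=\sum_{k,b}c_{b,k}Z_{b,k}$, where $|c_{b,k}|\le R$ and $c_{b,k}$ depends only on the variables $Z_{b',l}$ with $l<k$. The $Z_{b,k}$ are independent and centered, with $|Z_{b,k}|\le1$ and variance at most $1/K$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and conditioning step by step, we obtain
\[
\E e^{-\gamma L_m}\le e^{\gamma^2R^2s}\qquad\text{for }0<\gamma\le1/R.
\]
For $B\ge1$, choose $\gamma=\sqrt{B/s}/R$, which is allowed because $B\le s$. Jensen's inequality gives
\[
\E\max_m(-L_m)\le\frac1\gamma\ln\sum_m\E e^{-\gamma L_m}\le\frac B\gamma+\gamma R^2s=2R\sqrt{sB}.
\]
For $B=0$ the same bound holds, since there is a single $L_m$ and it has mean zero. The expected number of active clients is $\lambda n$. The second term of \eqref{eq:split} is therefore at least
\[
-2\lambda nR\sqrt{sB}\ge-sn\sqrt\lambda/32,
\]
by the hypothesis on $B$.

Adding the two terms shows that some population has $\mathcal E\ge sn\sqrt\lambda/32$. Lemma~\ref{lem:ada} completes the proof.
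\end{proof}

\end{document}
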